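\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\aff}{\mathsf{Aff}}
\newcommand{\ReLU}{\ensuremath{\mathtt{ReLU}}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{A Short Proof of Layer-wise Geometric Approximation Rates
for Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most approximation theorems for deep networks build a new network for each
accuracy. Zhang, Shen, and Xu showed that one network can serve all accuracies.
Given $f\in L^p([0,1]^d)$, $1\le p<\infty$, and an integer $N\ge2$, their
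sine--\ReLU{} network has width $3dN+2d+4$, and its readout at layer $\ell+4$
has error at most $(2d+1)\omega_{f,p}(N^{-\ell})$ for every $\ell\ge0$. Here
$\omega_{f,p}$ is the $L^p$ modulus of continuity. We give a simpler proof of
this theorem. We locate grid cells with two scalar triangle waves, and a
one-line identity multiplies their frequency by an odd integer in each layer.
Dominated convergence replaces the analysis of transition strips, and cyclic
shifts of the cells give the averaging estimate. The activation pattern, depth,
and error constant are unchanged, and the same proof shows that width
$2dN+4d+4$ suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}

A series expansion can be improved without discarding the terms already
computed. Multigrade deep learning~\cite{Xu} asks the same of a neural network:
existing layers are frozen, and new layers contribute a correction to the
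output. The approximation problem behind this scheme is to find one infinite
sequence of layers whose initial segments all satisfy good error bounds.

Zhang, Shen, and Xu~\cite[Theorem~2.1]{ZSX} solved this problem for $L^p$
targets, using two sine neurons per layer and \ReLU{} elsewhere. Their network
labels the cells of successively finer grids and converts each label into a cell
average. The main difficulty is the labeling. A continuous network must
mislabel some points near the cell boundaries. In the usual digit-by-digit
scheme, these mistakes are passed on to the finer grids, whereas the error has
to tend to zero. The solution in~\cite{ZSX} represents the position within a
grid interval by a point on a triangle in $\R^3$. It then builds, edge by edge
and knot by knot, a \ReLU{} layer that winds the triangle $N$ times around
itself. Can this construction be replaced by the iteration of a scalar map? We
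show that it can, once the refinement factor is taken to be odd.

\subsection{Main contributions}

We prove the theorem of~\cite{ZSX} in full without using any of its auxiliary
results. The argument is simpler in three places.

\begin{itemize}
\item \emph{Encoding.} The triangle wave $S(y)=\frac1\pi\arcsin(\sin\pi y)$
satisfies $S(MS(y))=S(My)$ for odd $M$, and one formula in $y$, $S(y)$, and
$S(y-\frac12)$ rounds $y$ to an integer. These two facts replace the triangle
in $\R^3$, its vertex map and knot corrections, and the edgewise rounding
argument \cite[Lemmas~4.3 and~4.4]{ZSX}.

\item \emph{Decoding.} One vector $\bm w$, depending only on $d$, labels the
cells of all grids. We need no numbering of the cells and no new inner
frequency at each level. A pointwise limit replaces the decoding boxes,
transition strips, and measure estimates of \cite[Proposition~3.2]{ZSX}.

\item \emph{Averaging.} The cell average is an average of measure-preserving
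cyclic shifts. This gives the grid estimate directly in dimension $d$, without
the one-dimensional lemma, partial averaging operators, and summation over
cells in \cite[Section~4.1]{ZSX}.
\end{itemize}

Besides standard real analysis, we use only Kronecker's approximation theorem,
which is also used in~\cite{ZSX}.

\subsection{Related work}

The closest work is~\cite{ZSX}, which contains the only earlier proof of the
theorem that we know. We keep its division into averaging, decoding, and
realization. We also keep three of its design ideas: to propagate a periodic
signal exactly and round it in side neurons, to overlap the sine evaluations of
consecutive levels, and to store the previous approximation. The decoder with
two nested sines comes from Zhang, Zhao, Zhong, and Zhou~\cite{ZZZZ}, who
treated a prescribed depth. Our justification of it, by generic rational
independence followed by Kronecker's theorem, is a multivariate form of
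Yarotsky's argument \cite[Lemmas~1 and~2]{Yarotsky}. The other ingredients have
the following precedents.

\paragraph{Triangle waves.}
Composing triangle maps to multiply their frequencies is a standard
device~\cite{Telgarsky,BreslerNagaraj}. The identity for odd $M$ is the
piecewise linear form of the classical fact that $\sin M\theta$ is a polynomial
in $\sin\theta$. Vardi, Yehudai, and Shamir~\cite{VYS}, building
on~\cite{Telgarsky,SafranShamir}, extract the bits of an integer from two
shifted orbits of a triangle map. Their shifts depend on the number of bits,
while our two orbits serve all depths. Yarotsky~\cite{Yarotsky} labels cells by
$y+S(y)$, which is constant on every other unit interval, and combines shifted
copies by a partition of unity. We instead use the sign of a second wave to
make a single label work on all intervals.

\paragraph{Piecewise constant approximation.}
Bounds for cell averages in terms of the $L^p$ modulus are classical, notably
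in the theory of Haar series~\cite{Ulyanov,DeVoreLorentz}. The inequality we
need, including its constant, is \cite[Proposition~3.1]{ZSX}. Only our proof of
it differs.

\paragraph{Approximation at every depth.}
For pure \ReLU{} networks, \cite{ZSXmultigrade} proves uniform convergence of
multigrade approximations, and Huang, Pang, and Ye~\cite{HPY} obtain sharp
algebraic rates on smoothness classes at every step of a fixed recurrence.
Neither result gives the geometric bound considered here.

\medskip
Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} deduces it
from three propositions, whose proofs are in Section~\ref{sec:aux}.
Section~\ref{sec:conclusion} records what the argument leaves open.

\section{Main results}\label{sec:main}

We fix notation in Section~\ref{sec:notation} and state the theorem in
Section~\ref{sec:theorem}.

\subsection{Notation}\label{sec:notation}

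Throughout, $d\ge1$ and $1\le p<\infty$. We write $\|\cdot\|_{L^p}$ for the
norm of the real space $L^p([0,1]^d)$ and $\bm e_1,\ldots,\bm e_d$ for the
standard basis of $\R^d$. With
$E_{\bm h}=\{\bm x\in[0,1]^d:\bm x+\bm h\in[0,1]^d\}$, the modulus of $f$ is
the nondecreasing function
\[
\omega_{f,p}(t)=\sup_{\|\bm h\|_2\le t}
\|f(\cdot+\bm h)-f\|_{L^p(E_{\bm h})}.
\]

Let $\aff(k,m)$ be the set of affine maps $\R^k\to\R^m$, let
$\ReLU(t)=\max\{t,0\}$, and put
\[
\bm\varrho(y_1,\ldots,y_W)
=\bigl(\sin y_1,\sin y_2,\ReLU(y_3),\ldots,\ReLU(y_W)\bigr).
\]
A \emph{network of width $W$} consists of maps $\calA_1\in\aff(d,W)$ and
$\calA_r\in\aff(W,W)$ for all $r\ge2$. Its $r$th hidden layer computes
\[
\calV_r=(\bm\varrho\circ\calA_r)\circ\cdots\circ(\bm\varrho\circ\calA_1).
\]
A \emph{readout of layer $r$} is a function on $[0,1]^d$ of the form
$\calA\circ\calV_r$ with $\calA\in\aff(W,1)$. The readouts of a layer form a
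vector space containing the constants. Any $W$ of them can serve as the inputs
of the neurons in the next layer.

\subsection{Main theorem and its consequences}\label{sec:theorem}

\begin{theorem}\label{thm:main}
Let $f\in L^p([0,1]^d)$, let $N\ge2$ be an integer, and let $M$ be the odd
member of $\{N,N+1\}$. For every integer $W\ge2dM+2d+4$, there are a network of
width $W$ and heads $\calA_j^{\mathrm{out}}\in\aff(W,1)$, $j\ge0$, such that
the sums
$\Phi_\ell=\sum_{j=0}^{\ell}\calA_j^{\mathrm{out}}\circ\calV_{j+4}$ satisfy
\begin{equation}\label{eq:main}
\|f-\Phi_\ell\|_{L^p}\le(2d+1)\,\omega_{f,p}(N^{-\ell})
\qquad\text{for all }\ell\ge0.
\end{equation}
Moreover, each $\Phi_\ell$ is itself a readout of layer $\ell+4$.
\end{theorem}

Since $2M\le2N+2\le3N$, we may take $W=3dN+2d+4$, which gives
\cite[Theorem~2.1]{ZSX}. We may also take $W=2dN+4d+4$, which is smaller for
every $N\ge3$. If $\omega_{f,p}(t)\le Ct^\alpha$ on $(0,1]$ with $\alpha>0$,
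then \eqref{eq:main} gives the geometric rate $(2d+1)CN^{-\alpha\ell}$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first write $\Phi_\ell$ in closed form. We then state three propositions
about it and combine them.

\subsection{Proof strategy}

The theorem does not prescribe a grid, so we use cells of side
$M^{-\ell}\le N^{-\ell}$. To locate them, define the triangle wave
\begin{equation}\label{eq:S}
S(y)=(-1)^n(y-n)\qquad\text{for }n\in\Z\text{ and }|y-n|\le\tfrac12.
\end{equation}
It is continuous and odd, takes values in $[-\frac12,\frac12]$, and satisfies
$S(y+n)=(-1)^nS(y)$ for $n\in\Z$.

On the interval $(n,n+1)$, the wave $S(y-\frac12)$ equals $(-1)^n$ times the
offset of $y$ from the midpoint, and $S(y)$ has sign $(-1)^n$. The two waves
therefore determine the offset. To subtract it from $y$, we use
\begin{equation}\label{eq:q}
q_\lambda(y)=y+\tfrac12+|\lambda S(y)|
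-\bigl|\lambda S(y)+S(y-\tfrac12)\bigr|,
\end{equation}
which we will show tends to $n+1$ as $\lambda\to\infty$. Our labels and
approximations are
\begin{equation}\label{eq:Phi}
k_\ell(\bm x)=\sum_{j=1}^d w_j\,q_{\lambda_\ell}(M^\ell x_j),
\qquad
\Phi_\ell=u_\ell\sin(v_\ell\sin k_\ell),
\qquad \ell\ge0,
\end{equation}
with parameters $\bm w\in(0,1)^d$, $u_\ell>0$, $v_\ell\in\R$, and
$\lambda_\ell>0$. The waves do not involve these parameters, so a rounding
error at one level has no effect on the next.

\subsection{Averaging, decoding, and realization}

The cells at level $\ell\ge0$ are
\[
Q_{\ell,\bm m}=\prod_{j=1}^d\bigl[(m_j-1)M^{-\ell},\,m_jM^{-\ell}\bigr),
\qquad \bm m\in\{1,\ldots,M^\ell\}^d.
\]
They partition $[0,1)^d$. Let $\bar f_\ell$ be the function that equals the
mean of $f$ on each of them. The first two propositions compare $f$ with
$\bar f_\ell$ and $\bar f_\ell$ with $\Phi_\ell$. The third places all the
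functions $\Phi_\ell$ in one network.

\begin{proposition}\label{prop:average}
For every $\ell\ge0$, we have
$\|f-\bar f_\ell\|_{L^p}\le2^{1/p}d\,\omega_{f,p}(M^{-\ell})$.
\end{proposition}

\begin{proposition}\label{prop:decode}
There is $\bm w\in(0,1)^d$, depending only on $d$, with the following property.
For every $\ell\ge0$ and $\eta>0$, the parameters $u_\ell,v_\ell,\lambda_\ell$
in \eqref{eq:Phi} can be chosen so that
$\|\bar f_\ell-\Phi_\ell\|_{L^p}\le\eta$.
\end{proposition}

\begin{proposition}\label{prop:network}
Let $W\ge2dM+2d+4$ and put $\Phi_{-1}=0$. For any choice of the parameters in
\eqref{eq:Phi}, there is a network of width $W$ in which $\Phi_\ell$ and
$\Phi_{\ell-1}$ are readouts of layer $\ell+4$ for every $\ell\ge0$.
\end{proposition}

\subsection{Completion of the proof}

If $\omega_{f,p}(1)=0$, then Proposition~\ref{prop:average} with $\ell=0$ shows
that $f$ equals a constant almost everywhere. In this case, take any network,
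let $\calA_0^{\mathrm{out}}$ be that constant, and let the other heads vanish.
Now assume that $\omega_{f,p}(1)>0$.

\step{1}{Choose the parameters.}
The cube is convex, so a translation can be split into $n$ equal steps that
stay inside it. The triangle inequality then gives
$\omega_{f,p}(1)\le n\,\omega_{f,p}(1/n)$. Hence $\omega_{f,p}(N^{-\ell})>0$,
and we can apply Proposition~\ref{prop:decode} at each level $\ell$ with
$\eta=\omega_{f,p}(N^{-\ell})$. By Proposition~\ref{prop:average} and $M\ge N$,
\[
\|f-\Phi_\ell\|_{L^p}
\le2^{1/p}d\,\omega_{f,p}(M^{-\ell})+\omega_{f,p}(N^{-\ell})
\le(2d+1)\,\omega_{f,p}(N^{-\ell}).
\]

\step{2}{Choose the heads.}
In the network of Proposition~\ref{prop:network}, both $\Phi_j$ and
$\Phi_j-\Phi_{j-1}$ are readouts of layer $j+4$. Write the latter as
$\calA_j^{\mathrm{out}}\circ\calV_{j+4}$. The sum over $0\le j\le\ell$
telescopes to $\Phi_\ell$, which proves Theorem~\ref{thm:main}. \qed

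\section{Proofs of the auxiliary propositions}\label{sec:aux}

The three proofs are independent of one another.

\subsection{Cell averages by cyclic shifts}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Put $s=M^{-\ell}$ and regard each cell as a torus. For $\bm x\in[0,1)^d$ and
$\bm h\in\R^d$, let $R_{\bm h}\bm x$ be the point in the cell of $\bm x$ that
is congruent to $\bm x+\bm h$ modulo $s\Z^d$. The maps $R_{\bm h}$ preserve
Lebesgue measure and satisfy $R_{\bm h+\bm h'}=R_{\bm h}\circ R_{\bm h'}$.
Therefore $D(\bm h)=\|f\circ R_{\bm h}-f\|_{L^p}$ satisfies
$D(\bm h+\bm h')\le D(\bm h)+D(\bm h')$.

For $0\le t<s$, the map $R_{t\bm e_j}$ moves each point, within the cube, by
either $t\bm e_j$ or $(t-s)\bm e_j$. Both vectors have length at most $s$, so
$D(t\bm e_j)^p\le2\,\omega_{f,p}(s)^p$. It follows that
$D(\bm h)\le2^{1/p}d\,\omega_{f,p}(s)$ for all $\bm h\in[0,s)^d$. Since
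$\bar f_\ell(\bm x)=s^{-d}\int_{[0,s)^d}f(R_{\bm h}\bm x)\,d\bm h$,
Minkowski's integral inequality gives
\[
\|f-\bar f_\ell\|_{L^p}\le s^{-d}\int_{[0,s)^d}D(\bm h)\,d\bm h
\le2^{1/p}d\,\omega_{f,p}(s).\qedhere
\]
\end{proof}

\subsection{Decoding by a pointwise limit}

We use Kronecker's theorem in the following form
(\cite[Theorem~444]{HardyWright}; see also \cite[Lemma~2]{Yarotsky}).
\emph{If $\theta_1,\ldots,\theta_K\in\R$ are linearly independent over $\Q$,
then the points $(v\theta_1,\ldots,v\theta_K)$, $v\in\R$, are dense in
$(\R/2\pi\Z)^K$.}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
We choose $\bm w$ first, then $u_\ell$ and $v_\ell$, and finally
$\lambda_\ell$.

\step{1}{Fit the cell values.}
The functions $\bm w\mapsto\sin(\bm m\cdot\bm w)$, where
$\bm m\in\{1,2,\ldots\}^d$, are nonzero and pairwise orthogonal on
$[0,2\pi]^d$. Each nontrivial finite rational combination of them is therefore
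a nonzero real analytic function, and its zero set has measure zero. There are
countably many such combinations. We can thus fix $\bm w\in(0,1)^d$ so that the
numbers $\sin(\bm m\cdot\bm w)$ are linearly independent over $\Q$.

Let $c_{\bm m}$ be the value of $\bar f_\ell$ on $Q_{\ell,\bm m}$, and put
$u_\ell=1+\max_{\bm m}|c_{\bm m}|$. Kronecker's theorem gives $v_\ell$ such
that, for each of the finitely many cells, $v_\ell\sin(\bm m\cdot\bm w)$ is
within $\eta/(2u_\ell)$ of $\arcsin(c_{\bm m}/u_\ell)$ modulo $2\pi$. Hence
\begin{equation}\label{eq:fit}
\bigl|u_\ell\sin\bigl(v_\ell\sin(\bm m\cdot\bm w)\bigr)-c_{\bm m}\bigr|
\le\eta/2,\qquad \bm m\in\{1,\ldots,M^\ell\}^d.
\end{equation}

\step{2}{Let $\lambda_\ell$ tend to infinity.}
Let $n<y<n+1$ with $n\in\Z$, and put $\sigma=(-1)^nS(y)>0$. Multiplying by
$(-1)^n$ inside both absolute values in \eqref{eq:q} gives
\[
q_\lambda(y)=y+\tfrac12+\lambda\sigma
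-\bigl|\lambda\sigma+y-\tfrac12-n\bigr|=n+1
\qquad\text{whenever }\lambda\sigma\ge\tfrac12.
\]
Thus, at each interior point $\bm x$ of $Q_{\ell,\bm m}$, we have
$k_\ell(\bm x)=\bm m\cdot\bm w$ for all sufficiently large $\lambda_\ell$.
Almost every point is interior to a cell, and
$|\bar f_\ell-\Phi_\ell|\le2u_\ell$. By dominated convergence and
\eqref{eq:fit}, the error $\|\bar f_\ell-\Phi_\ell\|_{L^p}$ tends to a limit of
at most $\eta/2$ as $\lambda_\ell\to\infty$. It is therefore at most $\eta$ for
some finite $\lambda_\ell$.
\end{proof}

\subsection{Realization with two triangle waves}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
For $\ell\ge0$ and $1\le j\le d$, put
\[
a_{\ell,j}=S(M^\ell x_j),\qquad b_{\ell,j}=S(M^\ell x_j-\tfrac12).
\]

\step{1}{Refine the waves.}
Write $S(y)=(-1)^n(y-n)$ as in \eqref{eq:S}. Since $S$ is an odd function and
$M$ is an odd integer,
\begin{equation}\label{eq:fold}
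S(MS(y))=(-1)^nS(My-Mn)=(-1)^{n+Mn}S(My)=S(My).
\end{equation}
Taking $y=M^\ell x_j$ and $y=M^\ell x_j-\frac12$ gives
\begin{equation}\label{eq:update}
a_{\ell+1,j}=S(Ma_{\ell,j}),\qquad
b_{\ell+1,j}=(-1)^{(M-1)/2}S(Mb_{\ell,j}).
\end{equation}
On $[-\frac12,\frac12]$, the continuous function $t\mapsto S(Mt)$ is affine
between consecutive points $-\frac12+\frac iM$, $0\le i\le M$. It is therefore
an affine function of the $M$ quantities
\begin{equation}\label{eq:hinges}
\ReLU\bigl(t+\tfrac12-\tfrac iM\bigr),\qquad i=0,\ldots,M-1.
\end{equation}

\step{2}{Build the layers by induction.}
Set $u_\ell,v_\ell,k_\ell,\Phi_\ell$ equal to zero for $\ell<0$, and give every
unused neuron the input zero. We construct the layers so that, for each
$\ell\ge0$, the readouts of layer $\ell+1$ include
\begin{equation}\label{eq:state}
\bm w\cdot\bm x,\qquad a_{\ell,j},\ b_{\ell,j}\ \ (1\le j\le d),\qquad
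k_{\ell-1},\qquad \sin k_{\ell-2},\qquad \Phi_{\ell-3},\qquad \Phi_{\ell-4}.
\end{equation}
Replacing $\ell$ by $\ell+3$ in the last two entries then proves the
proposition.

For $\ell=0$, let the first layer contain $\ReLU(x_j)=x_j$ and
$\ReLU(x_j-\frac12)$ for each $j$. This suffices because
$a_{0,j}=x_j-2\,\ReLU(x_j-\frac12)$, $b_{0,j}=x_j-\frac12$, and the last four
entries of \eqref{eq:state} vanish.

Given \eqref{eq:state}, let layer $\ell+2$ contain the following $2dM+2d+4$
neurons. The input of each is a readout of layer $\ell+1$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcl}
\toprule
Neurons & Number & Used for\\
\midrule
$\sin k_{\ell-1}$ & $1$ & $\sin k_{\ell-1}$\\
$\sin(v_{\ell-2}\sin k_{\ell-2})$ & $1$ & $\Phi_{\ell-2}$\\
$\ReLU(\Phi_{\ell-3}+u_{\ell-3})$ & $1$ & $\Phi_{\ell-3}$\\
$\ReLU(\bm w\cdot\bm x)$ & $1$ & $\bm w\cdot\bm x$\\
\eqref{eq:hinges} with $t=a_{\ell,j}$ and with $t=b_{\ell,j}$
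  & $2dM$ & $a_{\ell+1,j},\ b_{\ell+1,j}$\\
$\ReLU(\lambda_\ell a_{\ell,j})$ and
$\ReLU(\lambda_\ell a_{\ell,j}+b_{\ell,j})$ & $2d$ & $k_\ell$\\
\bottomrule
\end{tabular}
\end{center}
The last column lists the functions in \eqref{eq:state} with $\ell+1$ in place
of $\ell$, so it remains to check that they are readouts of the new layer. For
the two sine rows this is immediate from \eqref{eq:Phi}. In the next two rows
the inputs are nonnegative, so \ReLU{} leaves them unchanged. The fifth row
follows from Step~1. Finally, substituting $|t|=2\,\ReLU(t)-t$ into
\eqref{eq:q} gives
\[
k_\ell=M^\ell\,\bm w\cdot\bm x+\sum_{j=1}^d w_j\Bigl[
\bigl(b_{\ell,j}+\tfrac12\bigr)+2\,\ReLU(\lambda_\ell a_{\ell,j})
-2\,\ReLU(\lambda_\ell a_{\ell,j}+b_{\ell,j})\Bigr].
\]
Here $b_{\ell,j}+\frac12\ge0$ is the output of the neuron \eqref{eq:hinges}
with $t=b_{\ell,j}$ and $i=0$. Thus $k_\ell$ is a linear combination of the
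listed neurons, and the induction is complete.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the layer-wise approximation theorem of Zhang, Shen, and Xu from
the closed formula \eqref{eq:Phi}. The main simplification is the choice of an
odd refinement factor. By \eqref{eq:fold}, each of the two waves can then be
refined on its own by a scalar map, and the waves meet only in the neurons that
compute the label.

Two questions from~\cite{ZSX} are not settled by this argument. We give no
bound on the outer frequencies $v_\ell$ or on the precision they require. Also,
although the leading term of the width drops from $3dN$ to $2dN$, we do not
know the smallest width for which \eqref{eq:main} can hold for every $f$.

\begin{thebibliography}{99}

\bibitem{BreslerNagaraj}
G.~Bresler and D.~Nagaraj.
Sharp representation theorems for ReLU networks with precise dependence on
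depth. In \emph{Advances in Neural Information Processing Systems}, 2020.
arXiv:2006.04048.

\bibitem{DeVoreLorentz}
R.~A. DeVore and G.~G. Lorentz.
\emph{Constructive Approximation}. Springer, Berlin, 1993.

\bibitem{HardyWright}
G.~H. Hardy and E.~M. Wright.
\emph{An Introduction to the Theory of Numbers}, 5th edition.
Oxford University Press, 1979.

\bibitem{HPY}
L.~Huang, L.~Pang, and C.~Ye.
Optimal all-time approximation and width separation in fixed ReLU recurrences.
arXiv:2612.30035, 2026.

\bibitem{SafranShamir}
I.~Safran and O.~Shamir.
Depth-width tradeoffs in approximating natural functions with neural networks.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem{Telgarsky}
M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{Conference on Learning Theory}, 2016.

\bibitem{Ulyanov}
P.~L. Ul'yanov.
On Haar series. \emph{Matematicheskii Sbornik}, 63(105)(3):356--391, 1964.

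\bibitem{VYS}
G.~Vardi, G.~Yehudai, and O.~Shamir.
On the optimal memorization power of ReLU neural networks.
In \emph{International Conference on Learning Representations}, 2022.
arXiv:2110.03187.

\bibitem{Xu}
Y.~Xu.
Multi-grade deep learning.
\emph{Communications on Applied Mathematics and Computation}, 8:778--829, 2026.

\bibitem{Yarotsky}
D.~Yarotsky.
Elementary superexpressive activations.
In \emph{International Conference on Machine Learning}, PMLR 139,
pages 11932--11940, 2021. arXiv:2102.10911.

\bibitem{ZSX}
S.~Zhang, Z.~Shen, and Y.~Xu.
Layer-wise geometric approximation rates for deep networks.
arXiv:2604.20219, 2026. Numbering refers to the version with width $3dN+2d+4$.

\bibitem{ZSXmultigrade}
S.~Zhang, Z.~Shen, and Y.~Xu.
Multigrade neural network approximation. arXiv:2601.16884, 2026.

\bibitem{ZZZZ}
S.~Zhang, H.~Zhao, Y.~Zhong, and H.~Zhou.
Fourier multi-component and multi-layer neural networks: Unlocking
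high-frequency potential. \emph{Neural Networks}, 204:109268, 2026.
arXiv:2502.18959.

\end{thebibliography}
\end{document}
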